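\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sosle}{\le_{\mathrm{sos}}}
\newcommand{\hM}{\hat M}
\newcommand{\hS}{\hat\Sigma}

\title{Optimal Rates for Robust Linear Regression\\ without Pseudo-Distributions}
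\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Bakshi and Prasad on robust linear regression. Suppose that the data has certifiably hypercontractive and certifiably negatively correlated $k$-th moments, and that an adversary replaces an $\epsilon$-fraction of $n$ samples. The theorem says that in time $n^{O(k)}$ one can find a hyperplane whose least-squares error is within a factor $1+O(\epsilon^{2-2/k})$ of the optimum.

The proof rests on one observation. Hypercontractivity is a non-convex constraint if suspicious samples are down-weighted, but it becomes convex if they are shrunk towards the origin. One explicit semidefinite program therefore estimates the second moments, and Newton steps with a reweighted gradient then reach the optimal rate. The analysis consists of H\"older's and Markov's inequalities for real numbers. It needs no pseudo-distributions, no sum-of-squares proof of identifiability and no filtering.
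\end{abstract}

\section{Introduction}

Least-squares regression can be ruined by a single corrupted sample, and bounded covariance is too weak an assumption for any estimator to repair this \cite{BP21}. Klivans, Kothari and Meka \cite{KKM18} showed that efficient robust estimation is possible when the data is \emph{certifiably hypercontractive}. Bakshi and Prasad \cite{BP21} then found the optimal dependence on the fraction $\epsilon$ of corrupted points. With $k$ moments, the parameter error is of order $\epsilon^{1-2/k}$ in general. It improves to $\epsilon^{1-1/k}$ under a relaxation of independence between the noise and the covariates. Neither bound depends on the condition number of the unknown covariance.

Their estimator relaxes a non-convex polynomial system whose unknowns are the clean samples, their indicators and the hyperplane. To analyze it, they derive an identifiability statement and a comparison of covariances inside the sum-of-squares proof system, cancel powers of indeterminates there, and round a pseudo-distribution. The statistical reason for the rate is far more elementary: by H\"older's inequality, a few points cannot move the mean of a quantity with bounded $k$-th moment very far. This leads to the following question.

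\begin{quote}
\centering
\emph{Can the optimal rate be reached by convex programs\\ to whose solutions H\"older's inequality applies directly?}
\end{quote}

We show that it can. The proof has three short lemmas, one for sampling and one for each of two semidefinite programs. The only outside algorithmic result it uses is that semidefinite programs can be solved in polynomial time.

\subsection{Our Results}

Let $\calD$ be a distribution of $z=(x,y)\in\R^d\times\R$, and let $\Theta^*$ minimize $\err_\calD(\Theta)=\E(y-\ip{x,\Theta})^2$. We write
\[
M=\E\, zz^\top,\qquad \Sigma=\E\, xx^\top,\qquad \xi=y-\ip{x,\Theta^*},\qquad \sigma^2=\E\,\xi^2=\err_\calD(\Theta^*).
\]
For a positive semidefinite matrix $A$, let $\|v\|_A=(v^\top Av)^{1/2}$. For polynomials, $p\sosle q$ means that $q-p$ is a sum of squares. Throughout, $k\ge4$ is even and $\lambda,\nu\ge1$.

\begin{model}[Strong Contamination]\label{model}
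An adversary inspects $n$ independent samples from $\calD$ and replaces at most $\epsilon n$ of them by arbitrary points. The estimator receives the result $z_i=(x_i,y_i)$, $i\in[n]$.
\end{model}

\begin{definition}[Moment Assumptions]\label{def:moments}
The distribution $\calD$ is \emph{$(\lambda,k)$-certifiably hypercontractive} if, as polynomials in $u\in\R^{d+1}$,
\begin{equation}\label{eq:hyp}
\E\,\ip{z,u}^k\sosle\lambda^{k/2}\|u\|_M^k .
\end{equation}
It has \emph{$\nu$-certifiable negatively correlated moments} if, as polynomials in $v\in\R^d$,
\begin{equation}\label{eq:ncm}
\E\,\xi^k\ip{x,v}^k\sosle\nu^{k/2}\sigma^k\|v\|_\Sigma^k .
\end{equation}
\end{definition}

These are the top-degree cases of the two hypotheses in the main theorem of \cite[Section 5]{BP21}, whose definition corresponds to $\nu=O(\lambda)$.\footnote{The informal statement in the introduction of \cite{BP21} omits the word ``certifiable'' from the second hypothesis. The formal theorem includes it, and that is the theorem proved here.} If $\xi$ is independent of $x$, then \eqref{eq:hyp} implies \eqref{eq:ncm} with $\nu=\lambda^2$. The following statement covers both cases.

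\begin{theorem}[Bakshi--Prasad; Theorem \ref{thm:main} informal]\label{thm:informal}
Assume \eqref{eq:hyp} and \eqref{eq:ncm} with $\nu=O(\lambda^2)$, and let $\epsilon$ and $\gamma$ be small enough in terms of $\lambda$. From $n\ge d^{O(k)}/\gamma^2$ samples of Model \ref{model}, one can compute in time $n^{O(k)}$ a vector $\tilde\Theta$ that satisfies, with probability $1-1/\mathrm{poly}(d)$,
\[
\|\tilde\Theta-\Theta^*\|_\Sigma\le O\big(\lambda\epsilon^{1-1/k}+\lambda\gamma\big)\,\sigma
\quad\text{and}\quad
\err_\calD(\tilde\Theta)\le\big(1+O(\lambda^2\epsilon^{2-2/k}+\lambda^2\gamma^2)\big)\,\sigma^2 .
\]
\end{theorem}

The guarantee is that of \cite{BP21}; our contribution is a different estimator with a simpler analysis. The starting point of our Newton iteration already has the rate $\epsilon^{1-2/k}$ without assumption \eqref{eq:ncm}, so their result for arbitrary noise follows along the way (Corollary \ref{cor:arbitrary}). The smallness condition is left implicit in \cite{BP21}. We state it explicitly, and Section \ref{sec:range} shows that some such condition is unavoidable.

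\subsection{Related Work}

\paragraph{Sum-of-Squares Algorithms.}
The method of \cite{BP21} goes back to \cite{KS17,HL18,KKM18}. Anderson, Bakshi, Majid and Tiegel \cite{ABMT25} sharpen it for Gaussian covariates, again through a sum-of-squares proof of identifiability. We know of no proof of Theorem \ref{thm:informal} in its full generality other than the original one. The second-moment guarantee in our Lemma \ref{lem:moment} is essentially that of Kothari and Steurer \cite{KS17}, and so is the H\"older argument behind it. They carry this argument out for pseudo-distributions. The program that lets us carry it out for real weights appears to be new.

\paragraph{Filtering.}
Zhu, Jiao and Steinhardt \cite{ZJS20} gave the simplest earlier algorithms that we know for certifiably hypercontractive data. They point out that the hypercontractivity constant is not even quasi-convex in the sample weights. They therefore use an iterative filter with pseudo-expectations as scores. For regression with $k=4$ it gives excess error $O(\epsilon)$, the rate for arbitrary noise. Pensia, Jog and Loh \cite{PJL20} obtain parameter error $\epsilon^{1-1/k}$ from a filter followed by Huber regression. They need no certificates, but assume known covariance and independent noise.

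\paragraph{Robust Gradient Methods.}
Our second stage adapts known ideas. Descent along robustly estimated gradients is due to Prasad et al.\ \cite{PSBR20} and Diakonikolas et al.\ \cite{DKK19}, and a Newton version appears in \cite{IPL23}. Preconditioning by a robust covariance estimate is described by Adil et al.\ \cite{ABCS26}. Cheng, Diakonikolas and Ge \cite{CDG19} find weights by a semidefinite program that minimizes moments about a fixed center. Discarding, in the analysis, a few clean samples that depend on the current error is a device used by Jambulapati, Li, Schramm and Tian \cite[Lemma 19]{JLST21}. We do not invoke any of these results.

\section{Technical Overview}

\paragraph{Shrinking instead of Reweighting.}
Write $\E_i$ for the average over $i\in[n]$. The usual goal is to find weights $w_i\in[0,1]$, mostly close to $1$, such that
\[
\E_i\, w_i\ip{z_i,u}^k\le\big(\lambda\,\E_i\, w_i\ip{z_i,u}^2\big)^{k/2}\qquad\text{for all }u.
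\]
The right side is convex in $w$, which is the wrong direction for a convex constraint. Suppose that we instead keep the uniform weights and move $z_i$ to $w_i^{1/k}z_i$. Hypercontractivity of the moved points reads
\[
\E_i\, w_i\ip{z_i,u}^k\le\big(\lambda\,\E_i\, w_i^{2/k}\ip{z_i,u}^2\big)^{k/2}\qquad\text{for all }u.
\]
The two conditions agree on $\{0,1\}^n$. But the new right side expands into a nonnegative combination of geometric means $(w_{i_1}\cdots w_{i_{k/2}})^{2/k}$, so it is \emph{concave} in $w$. Replacing each geometric mean by a minimum, and $\le$ by $\sosle$, gives a semidefinite program. Each of its solutions describes an actual hypercontractive point set. In such a set, the corrupted points carry only an $O(\lambda\epsilon^{1-2/k})$ share of the second moment in any direction.

\paragraph{Newton Steps.}
Once $\Sigma$ is approximately known, bounding the $k$-th moments of the gradients relative to it is convex in the weights. At a hyperplane $\Theta=\Theta^*-\Delta$, the gradient of a clean sample is proportional to $\xi x+\ip{x,\Delta}x$. Assumption \eqref{eq:ncm} controls the first term. For the second, Markov's inequality gives $|\ip{x,\Delta}|\le\sqrt\lambda\,\epsilon^{-1/k}\|\Delta\|_\Sigma$ outside an event of probability $\epsilon$. H\"older's inequality multiplies both scales by $\epsilon^{1-1/k}$. So a Newton step leaves an error of order $\sqrt\nu\,\epsilon^{1-1/k}\sigma+\lambda\epsilon^{1-2/k}\|\Delta\|_\Sigma$, and repeating it removes the second summand.

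\section{Preliminaries}

All constants in $O(\cdot)$ are absolute. The weight vectors that discard mass at most $\beta$ form the polytope
\[
W_\beta=\{w\in[0,1]^n:\ \E_i(1-w_i)\le\beta\}.
\]
The entrywise product of vectors in $W_\beta$ and $W_{\beta'}$ lies in $W_{\beta+\beta'}$. The normal equations give
\begin{equation}\label{eq:normal}
\E\,\xi x=0,\qquad \err_\calD(\Theta)=\sigma^2+\|\Theta-\Theta^*\|_\Sigma^2 .
\end{equation}
We write $A=(1\pm\tau)B$ if $(1-\tau)B\preceq A\preceq(1+\tau)B$ in the L\"owner order. This relation passes to principal submatrices, and it implies
\begin{equation}\label{eq:bilinear}
|u^\top(A-B)v|\le\tau\|u\|_B\|v\|_B\qquad\text{for all }u,v.
\end{equation}
For ease of notation we take $\Sigma$ to be invertible.\footnote{Otherwise choose $\Theta^*$ in the range of $\Sigma$ and read $\hS^{-1}$ below as a pseudo-inverse. By Lemma \ref{lem:moment}, $\hS$ has the same range as $\Sigma$. All iterates stay in this range, and the proofs are unchanged.}

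\begin{fact}[H\"older's Inequality]\label{fact:holder}
For random variables $a\ge0$ and $f$, and for $j\in\{1,2\}$,
\[
|\E\, af^j|\le(\E\, a)^{1-j/k}\,(\E\, af^k)^{j/k}.
\]
\end{fact}

\subsection{Sums of Squares}

A form of degree $k$ in $v\in\R^m$ is a sum of squares exactly when it equals $\ip{v^{\otimes k/2},Qv^{\otimes k/2}}$ for some $Q\succeq0$. Hence $p\sosle q$ is a semidefinite constraint of size $m^{O(k)}$ on the coefficients of $p$ and $q$. Semidefinite programs can be solved to high accuracy in polynomial time \cite{GLS81}; like the analysis in \cite{BP21}, ours suppresses numerical precision.

The relation $\sosle$ is transitive and implies the pointwise inequality. It is preserved by nonnegative combinations and by linear substitutions. We need three instances of it.

\begin{fact}[Basic Certificates]\label{fact:sos}\mbox{}
\begin{enumerate}
\item[(i)] If $0\le a\le b$ are random variables and $\zeta$ is a random vector with $\E\, b\|\zeta\|_2^k<\infty$, then $\E\, a\ip{\zeta,v}^k\sosle\E\, b\ip{\zeta,v}^k$.
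\item[(ii)] If $0\preceq A\preceq B$, then $\|v\|_A^k\sosle\|v\|_B^k$.
\item[(iii)] If $T$ is a symmetric $k$-tensor, then $\ip{T,v^{\otimes k}}\sosle\|T\|_F\|v\|_2^k$.
\end{enumerate}
\end{fact}

\begin{proof}
For (i), take $Q=\E\,(b-a)\zeta^{\otimes k/2}(\zeta^{\otimes k/2})^\top$. For (ii), expand $(\|v\|_A^2+\|v\|_{B-A}^2)^{k/2}$. For (iii), view $T$ as a square matrix and take $Q=\|T\|_FI-T$.
\end{proof}

\section{Moments of the Uncorrupted Samples}

This section contains all the probability in the proof. Since only $k$ moments are assumed, we discard the samples of large norm and compute variances for the rest. The argument is standard, and conclusion (b) is a form of stability (see \cite{DK19}).

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\zeta\in\R^m$ satisfy $\E\ip{\zeta,v}^k\sosle\|v\|_A^k$ with $A\succeq0$. Let $\gamma,\delta\in(0,1)$, and draw $n\ge8m^k/(\delta\gamma^2)$ independent copies $\zeta_i$. With probability at least $1-\delta/2$, there is $g\in W_{2\gamma^2}\cap\{0,1\}^n$ such that
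\begin{enumerate}
\item[(a)] $\E_i\, g_i\ip{\zeta_i,v}^k\sosle2\|v\|_A^k$, and
\item[(b)] for all $\beta\ge0$, all $w\in W_\beta$ with $w\le g$, all $v$, and $j\in\{1,2\}$,
\[
\big|\E_i\, w_i\ip{\zeta_i,v}^j-\E\ip{\zeta,v}^j\big|\le2\big(\gamma+\beta^{1-j/k}\big)\|v\|_A^j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\zeta$ lies in the range of $A$ almost surely. After restricting to this range and changing basis, we may assume $A=I$. Then $\E\|\zeta\|_2^k\le m^{k/2-1}\sum_{\ell}\E\ip{\zeta,e_\ell}^k\le m^{k/2}$. Let $\chi$ be the indicator of $\|\zeta\|_2^k\le m^{k/2}/\gamma^2$, and let $g_i$ be the same indicator for $\zeta_i$. Markov's inequality gives $\E(1-\chi)\le\gamma^2$. By Chebyshev's inequality, $g\in W_{2\gamma^2}$ except with probability $1/(n\gamma^2)\le\delta/8$.

The tensors $T_j=\E_i\, g_i\zeta_i^{\otimes j}-\E\,\chi\zeta^{\otimes j}$ satisfy
\[
\E\|T_j\|_F^2\le\frac{\E\,\chi\|\zeta\|_2^{2j}}{n}\le
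\begin{cases}
m^j/n\le\gamma^2\delta/8 & \text{for } j\in\{1,2\},\text{ since }2j\le k,\\
m^k/(\gamma^2n)\le\delta/8 & \text{for } j=k.
\end{cases}
\]
So with probability at least $1-\delta/2$, we have $g\in W_{2\gamma^2}$, $\|T_1\|_F\le\gamma$, $\|T_2\|_F\le\gamma$ and $\|T_k\|_F\le1$.

Part (a) now follows from Fact \ref{fact:sos}(i) and (iii), because $\E_i\, g_i\ip{\zeta_i,v}^k=\E\,\chi\ip{\zeta,v}^k+\ip{T_k,v^{\otimes k}}$. For (b), let $v$ be a unit vector. The difference to be bounded equals
\[
\ip{T_j,v^{\otimes j}}-\E\,(1-\chi)\ip{\zeta,v}^j-\E_i\,(g_i-w_i)\ip{\zeta_i,v}^j .
\]
By Fact \ref{fact:holder} and (a), the three terms have absolute value at most $\gamma$, $\gamma^{2(1-j/k)}\le\gamma$ and $2\beta^{1-j/k}$.
\end{proof}

\section{Robust Regression from Two Semidefinite Programs}

Put $\eta=\epsilon+4\gamma^2$. The first program has a variable $w_i$ for each sample and a variable $w_J$ for each tuple $J=(i_1,\dots,i_{k/2})\in[n]^{k/2}$. The constraints on $w_J$ come from the usual linearization of a product of $0/1$ variables, as in \cite{SA90}. We write $\E_J$ for the average over all tuples.
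\[
\calP:\quad\left\{
\begin{aligned}
&w\in W_\eta,\qquad 0\le w_J\le w_{i_\ell}\quad\text{for all $J$ and all $\ell\le k/2$},\\
&\E_i\, w_i\ip{z_i,u}^k\sosle(4\lambda)^{k/2}\,\E_J\, w_J\ip{z_{i_1},u}^2\cdots\ip{z_{i_{k/2}},u}^2
\end{aligned}\right\}
\]
The second program takes a matrix $\hS$ and a hyperplane $\Theta$ as data. Its variables are $w$ and $t\ge0$, and the residuals $r_i=y_i-\ip{x_i,\Theta}$ are constants.
\[
\calQ(\Theta):\quad\text{minimize $t$ subject to}\quad
\Big\{\,w\in W_{2\eta},\qquad \E_i\, w_ir_i^k\ip{x_i,v}^k\sosle t\,\|v\|_{\hS}^k\,\Big\}
\]
In both programs the coefficients of the polynomials are linear in the variables. So both are semidefinite programs.

\begin{theorem}[Optimal Rate in Polynomial Time, Theorem \ref{thm:informal} restated]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $\calD$ satisfy \eqref{eq:hyp} and \eqref{eq:ncm}, let $\epsilon,\gamma,\delta\in(0,1)$, and put
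\[
\rho=\lambda\big(\epsilon^{1-2/k}+\gamma\big),\qquad \alpha=\sqrt\nu\,\big(\epsilon^{1-1/k}+\gamma\big).
\]
Suppose that $\rho\le c$ and $n\ge8(d+1)^k/(\delta\gamma^2)$. On $n$ samples of Model \ref{model}, Algorithm \ref{alg} takes time $n^{O(k)}$, and with probability at least $1-\delta$ its output satisfies
\[
\|\tilde\Theta-\Theta^*\|_\Sigma\le O(\alpha)\,\sigma
\qquad\text{and}\qquad
\err_\calD(\tilde\Theta)\le\big(1+O(\alpha^2)\big)\,\err_\calD(\Theta^*).
\]
\end{theorem}

Theorem \ref{thm:informal} is the case $\nu=O(\lambda^2)$ and $\delta=1/\mathrm{poly}(d)$.

\begin{corollary}[Arbitrary Noise]\label{cor:arbitrary}
Drop \eqref{eq:ncm} from the hypotheses of Theorem \ref{thm:main}. With probability at least $1-\delta$, the vector $\Theta_0$ of Algorithm \ref{alg} satisfies $\|\Theta_0-\Theta^*\|_\Sigma\le O(\rho)\,\sigma$ and $\err_\calD(\Theta_0)\le(1+O(\rho^2))\,\sigma^2$.
\end{corollary}

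\begin{mdframed}
\begin{algorithm}[Shrink, then Take Newton Steps]\label{alg}\mbox{}
\begin{description}
\item[Input:] The samples $z_i=(x_i,y_i)$ and the parameters $k,\lambda,\epsilon,\gamma$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Find any solution of $\calP$. Set $\hS=\E_i\, w_i^{2/k}x_ix_i^\top$ and $\Theta_0=\hS^{-1}\,\E_i\, w_i^{2/k}y_ix_i$.
\item Starting from $\Theta=\Theta_0$, repeat $\lceil\log_2(1/\gamma)\rceil$ times: find an optimal solution $(w,t)$ of $\calQ(\Theta)$, and replace $\Theta$ by
\[
\Theta^+=\Theta+\hS^{-1}\,\E_i\, w_ir_ix_i .
\]
\end{enumerate}
\item[Output:] The last iterate $\tilde\Theta$.
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{Analysis}

We may assume $4\gamma^2\le1$. Then $\eta^{1-j/k}\le\epsilon^{1-j/k}+2\gamma$ for $j\in\{1,2\}$, and so
\begin{equation}\label{eq:params}
\lambda\eta^{1-2/k}\le2\rho,\qquad \sqrt\nu\,\eta^{1-1/k}\le2\alpha .
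\end{equation}
Apply Lemma \ref{lem:sampling} to the samples before corruption, once with $(\zeta,A)=(z,\lambda M)$ and once with $(\zeta,A)=(\xi x,\nu\sigma^2\Sigma)$. Both applications succeed with probability at least $1-\delta$. Let $g\in\{0,1\}^n$ indicate the samples that are kept by both applications and untouched by the adversary. Then $g\in W_\eta$. With $\xi_i=y_i-\ip{x_i,\Theta^*}$, part (a) gives
\begin{align}
\E_i\, g_i\ip{z_i,u}^k&\sosle2\lambda^{k/2}\|u\|_M^k,\label{eq:G1}\\
\E_i\, g_i\xi_i^k\ip{x_i,v}^k&\sosle2\nu^{k/2}\sigma^k\|v\|_\Sigma^k.\label{eq:G2}
\end{align}
For every $w\in W_{2\eta}$ we have $(g_iw_i)_i\in W_{3\eta}$. So part (b), together with \eqref{eq:normal} and \eqref{eq:params}, gives
\begin{align}
\E_i\, g_iw_i\,z_iz_i^\top&=(1\pm O(\rho))\,M,\label{eq:G3}\\
\big|\E_i\, g_iw_i\,\xi_i\ip{x_i,v}\big|&\le O(\alpha)\,\sigma\|v\|_\Sigma\qquad\text{for all }v.\label{eq:G4}
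\end{align}
From here on the argument is deterministic. We assume \eqref{eq:G1}--\eqref{eq:G4}, and we take $c$ small enough.

\begin{lemma}[Second Moments of the Shrunken Samples]\label{lem:moment}
The program $\calP$ is feasible. For every solution, the matrix $\hM=\E_i\, w_i^{2/k}z_iz_i^\top$ satisfies $\hM=(1\pm O(\rho))M$. Consequently, $\hS=(1\pm O(\rho))\Sigma$ and $\|\Theta_0-\Theta^*\|_\Sigma\le O(\rho)\,\sigma$.
\end{lemma}

\begin{proof}
Take $w=g$ and $w_J=g_{i_1}\cdots g_{i_{k/2}}$. The right side of the polynomial constraint becomes $(4\lambda)^{k/2}\|u\|_{G}^k$, where $G=\E_i\, g_iz_iz_i^\top$. By \eqref{eq:G3}, $M\preceq2G$. So the constraint follows from \eqref{eq:G1} and Fact \ref{fact:sos}(ii).

Now take any solution and any $u\in\R^{d+1}$. A minimum is at most a geometric mean, so $w_J\le w_{i_1}^{2/k}\cdots w_{i_{k/2}}^{2/k}$. Evaluating the constraint at $u$ therefore gives
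\[
\E_i\, w_i\ip{z_i,u}^k\le(4\lambda)^{k/2}\|u\|_{\hM}^k .
\]
Split the second moment as
\[
\|u\|_{\hM}^2=\E_i\, g_iw_i^{2/k}\ip{z_i,u}^2+\E_i\,(1-g_i)\big(w_i^{1/k}\ip{z_i,u}\big)^2 .
\]
Since $w_i\le w_i^{2/k}\le1$, \eqref{eq:G3} shows that the first term is $(1\pm O(\rho))\|u\|_M^2$. By Fact \ref{fact:holder} with $a_i=1-g_i$, the second term lies between $0$ and $4\lambda\eta^{1-2/k}\|u\|_{\hM}^2\le8\rho\|u\|_{\hM}^2$. Rearranging gives $\hM=(1\pm O(\rho))M$, and the top-left block of this relation is $\hS=(1\pm O(\rho))\Sigma$.

Finally, let $v=\Theta_0-\Theta^*$ and $u^*=(-\Theta^*,1)$. Then $\|u^*\|_M=\sigma$, and $(v,0)^\top Mu^*=0$ by \eqref{eq:normal}. The definition of $\Theta_0$ and \eqref{eq:bilinear} give
\[
\tfrac12\|v\|_\Sigma^2\le\|v\|_{\hS}^2=(v,0)^\top\hM u^*=(v,0)^\top(\hM-M)u^*\le O(\rho)\,\sigma\|v\|_\Sigma.\qedhere
\]
\end{proof}

The next lemma holds for all $\Theta$ at once, so every Newton step can use the same samples.

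\begin{lemma}[A Newton Step Contracts]\label{lem:step}
For every $\Theta$, the program $\calQ(\Theta)$ is feasible, and every optimal solution gives
\[
\|\Theta^+-\Theta^*\|_\Sigma\le O(\alpha)\,\sigma+O(\rho)\,\|\Theta-\Theta^*\|_\Sigma .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\Theta^*-\Theta$, so that $r_i=\xi_i+\ip{x_i,\Delta}$. We first bound the optimal value. Put $L=(2/\eta)^{1/k}\sqrt\lambda\,\|\Delta\|_\Sigma$. Let $h_i=g_i$ if $|\ip{x_i,\Delta}|\le L$, and $h_i=0$ otherwise. By \eqref{eq:G1}, $\E_i\, g_i\ip{x_i,\Delta}^k\le\eta L^k$, so Markov's inequality gives $h\in W_{2\eta}$. For each $i$ we have $h_ir_i^k\le2^{k-1}g_i(\xi_i^k+L^k)$. Hence Fact \ref{fact:sos}(i), \eqref{eq:G2}, and \eqref{eq:G1} with $u=(v,0)$ yield
\[
\E_i\, h_ir_i^k\ip{x_i,v}^k\sosle2^k\big(\nu^{k/2}\sigma^k+\lambda^{k/2}L^k\big)\|v\|_\Sigma^k .
\]
Since $\Sigma\preceq2\hS$, Fact \ref{fact:sos}(ii) shows that $\calQ(\Theta)$ is feasible and that an optimal solution $(w,t)$ has $t^{1/k}\le3(\sqrt\nu\,\sigma+\sqrt\lambda\,L)$. By \eqref{eq:params},
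\begin{equation}\label{eq:t}
\eta^{1-1/k}\,t^{1/k}\le O(\alpha)\,\sigma+O(\rho)\,\|\Delta\|_\Sigma .
\end{equation}

Now let $v=\Theta^+-\Theta^*$. Then $\hS v=\E_i\, w_ir_ix_i-\hS\Delta$, and therefore
\[
\|v\|_{\hS}^2=\E_i\,(1-g_i)w_i\,r_i\ip{x_i,v}
\;+\;\E_i\, g_iw_i\,\xi_i\ip{x_i,v}
\;+\;v^\top\big(\E_i\, g_iw_i\,x_ix_i^\top-\hS\big)\Delta .
\]
The first term is at most $\eta^{1-1/k}t^{1/k}\|v\|_{\hS}$, by Fact \ref{fact:holder} with $a_i=(1-g_i)w_i$ and the constraint of $\calQ(\Theta)$. The second is at most $O(\alpha)\,\sigma\|v\|_\Sigma$ by \eqref{eq:G4}. In the third, both matrices are $(1\pm O(\rho))\Sigma$, by \eqref{eq:G3} and Lemma \ref{lem:moment}. So \eqref{eq:bilinear} bounds it by $O(\rho)\|\Delta\|_\Sigma\|v\|_\Sigma$. The norms $\|v\|_{\hS}$ and $\|v\|_\Sigma$ agree up to a factor of $2$, and the claim follows from \eqref{eq:t}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:arbitrary}]
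Let $D_s$ be the value of $\|\Theta-\Theta^*\|_\Sigma$ after $s$ Newton steps. For $c$ small enough, Lemma \ref{lem:moment} gives $D_0\le\sigma$, and Lemma \ref{lem:step} gives $D_{s+1}\le D_s/2+O(\alpha)\,\sigma$. After $\lceil\log_2(1/\gamma)\rceil$ steps the distance is at most $\gamma\sigma+O(\alpha)\,\sigma=O(\alpha)\,\sigma$. The bound on the least-squares error follows from \eqref{eq:normal}. Since $n\ge(d+1)^k/\gamma^2$, the algorithm solves $O(\log n)$ semidefinite programs of size $n^{O(k)}$.

For the corollary, omit the second application of Lemma \ref{lem:sampling}. Then \eqref{eq:G1} and \eqref{eq:G3} still hold, and Lemma \ref{lem:moment} uses only these two.
\end{proof}

\section{The Range of Parameters}\label{sec:range}

We close by comparing the condition $\rho\le c$ with \cite{BP21}. It has two parts.

The first is that $\lambda\epsilon^{1-2/k}$ be at most a small constant. The identifiability lemma in \cite[Section 5]{BP21} has a term with coefficient $2^{3k}(2\epsilon)^{k-2}\lambda^{2k}$ that must be absorbed into its left side. That proof therefore needs the larger quantity $\lambda^2\epsilon^{1-2/k}$ to be at most a small constant.

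The second is that $\lambda\gamma$ be at most a small constant. This can always be arranged by replacing $\gamma$ with $\min\{\gamma,c/(2\lambda)\}$, at the cost of a factor $O(\lambda^2)$ in the sample size. The sampling lemmas of \cite{BP21} also need $n$ to grow with the hypercontractivity constant, a dependence that is suppressed in the statement of their theorem.

No estimator can dispense with conditions of this kind. Let $d=1$, let $x$ be a uniform sign with probability $p$ and $0$ otherwise, and let $y=\Theta^*x$ with $\Theta^*\in\{-1,1\}$. Then \eqref{eq:hyp} holds with $\lambda=p^{2/k-1}$, and \eqref{eq:ncm} holds trivially. As $\sigma=0$, the conclusion of the theorem demands exact recovery. Suppose that $p\le\max\{\epsilon,1/n\}/4$. By Markov's inequality, with probability at least $3/4$ there are at most $\epsilon n$ nonzero samples, and the adversary can set them all to zero. Every estimator then fails with probability at least $3/8$ for one of the two signs. A guarantee with high probability thus requires $\lambda\max\{\epsilon,1/n\}^{1-2/k}<4$.

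\end{document}
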